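# Optimal Fingerprints for the Spectral Comparison of Feature Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPEC framework of Jalali, Dibaei Nia and Farnia compares two embeddings through the normalized difference of their kernel matrices, whose spectral radius is the distance SPEC-diff. We determine how many bits this comparison needs when the embeddings are summarized separately, using a common reference dataset and shared randomness. For arbitrary normalized positive semidefinite kernels, we construct fingerprints of $O(\epsilon^{-2})$ bits that give every eigenvalue of the difference to within $\epsilon$, with probability $2/3$. Earlier sketches give $O(\epsilon^{-3})$ real numbers. We prove that our size is optimal even for embeddings that are already close. For every sufficiently small $\theta$ and every $\epsilon\le\theta$, distinguishing SPEC-diff $\le\theta$ from SPEC-diff $\ge\theta+\epsilon$ requires $\Omega(\epsilon^{-2})$ bits, for the cosine kernel in dimension at most $1/\theta$ and for arbitrary nonlinear encoders. The proof also gives an $\Omega(d^2)$ bound on the one-way communication needed to approximate the operator-norm distance of $d\times d$ matrices within any fixed factor below 3. Finally, every one-pass constant-factor approximation of SPEC-diff for $d$-dimensional cosine embeddings needs $\Omega(d^2)$ bits of memory.

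## 1. Introduction

Two embedding models can have similar benchmark scores and still group a dataset differently. Jalali et al. (2025) introduced Spectral Pairwise Embedding Comparison (SPEC) to expose such differences. Given kernel matrices $K_1,K_2$ on $n$ reference samples, SPEC diagonalizes $\Lambda=(K_1-K_2)/n$. The eigenvectors describe the mismatched clusters, and the largest absolute eigenvalue is the distance SPEC-diff.

Their algorithm accumulates covariance and cross-covariance matrices in one pass. It stores $O(d^2)$ numbers for $d$-dimensional features, and it needs both embeddings of each sample at the same time. When many models are compared, it is preferable to summarize each model once, by a short *fingerprint*, and to compare the fingerprints later.

The difficulty is cancellation. Two kernel matrices may have large and nearly identical eigenvectors, with their difference concentrated at a much smaller scale. An encoder does not know which parts of its matrix will cancel. Keeping $1/\epsilon$ eigenvectors and sketching each to $\epsilon^{-2}$ coordinates covers all cases, at the cost of $\epsilon^{-3}$ numbers.

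In this work, we find the optimal fingerprint size up to a constant factor. Our contributions are:

- **A construction.** With shared randomness, $O(\epsilon^{-2})$ bits per embedding determine all eigenvalues of $\Lambda$ to within $\epsilon$, for any normalized positive semidefinite kernels. They also determine the coefficients of approximate SPEC eigenvectors (Theorem 1).
- **A matching lower bound at every small distance.** For the cosine kernel, $\Omega(\epsilon^{-2})$ bits are needed even to distinguish SPEC-diff $\le\epsilon$ from SPEC-diff $\ge2\epsilon$. In dimension $d$, a $(1+\eta)$-approximation with $\eta\le1$ needs $\Omega(d^2/\eta^2)$ bits (Theorem 2 and Corollary 1).
- **A memory lower bound.** For the cosine kernel, the quadratic memory of SPEC is optimal among one-pass algorithms up to the word length, even if any constant-factor error is allowed (Theorem 3).

## 2. Related Work

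**Spectral comparison of embeddings.** Jalali et al. (2025) reduce the eigenproblem for $\Lambda$ to one for a signed joint covariance matrix, and our decoder uses this reduction. For shift-invariant kernels, their random Fourier feature bound gives accuracy $\epsilon$ with $O(\epsilon^{-2})$ features for each of the $n$ samples.

**Sketching eigenvalues.** Following Andoni and Nguyen (2013), Swartworth and Woodruff (2023) estimate all eigenvalues of a symmetric matrix $A$ to within $\epsilon\|A\|_F$ from $SAS^\top$, where $S$ has $O(\epsilon^{-2})$ rows. Applying $S$ to rank-$O(1/\epsilon)$ factors of the two kernel matrices gives the $O(\epsilon^{-3})$ baseline above. The same exponent appears in entry-query bounds for one positive semidefinite matrix (Swartworth and Woodruff, 2025; Bhattacharjee et al., 2026).

We borrow from Swartworth and Woodruff the principle that eigenvalues of size $t$ tolerate relative distortion $\epsilon/t$. Our allocation of samples follows multilevel Monte Carlo (Giles, 2008). Alon and Klartag (2017) use randomized rounding to compress inner products.

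**Lower bounds for matrix norms.** The closest result is due to Li and Woodruff (2016): *linear* sketches need $\Omega(d^2/\eta^2)$ measurements to approximate the operator norm of a $(d/\eta^2)\times d$ matrix within a factor $1+\eta$. Gribelyuk et al. (2025) extend such bounds to integer linear sketches.

For arbitrary encoders, the Gap-Hamming bound (Woodruff, 2004) already gives $\Omega(\epsilon^{-2})$ bits when SPEC-diff is of constant order. Rescaled to distance $\theta$, it gives only $\Omega(\theta^2/\epsilon^2)$. Quadratic memory bounds are known for *outputting* a null vector or a top eigenvector (Dagan et al., 2019; Price and Xun, 2024). We know of no earlier quadratic one-way bound for estimating the operator norm within a constant factor.

Our hard instance hides the directions in the correlation problem of Hadar et al. (2019). We analyze it by the truncated second-moment method familiar from spiked models (Perry et al., 2018).

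## 3. Preliminaries

### 3.1. Embeddings and the kernel difference

Fix an ordered dataset $x_1,\dots,x_n$. An embedding $\psi$ and a kernel $k$ define the matrix $K=[k(\psi(x_i),\psi(x_j))]$. We assume that $K$ is positive semidefinite (PSD) with unit diagonal, as it is for the cosine and Gaussian kernels. For two embeddings, put
$$\Lambda=\tfrac1n(K_1-K_2),\qquad \text{SPEC-diff}=\|\Lambda\|.$$
Here $\|\cdot\|$ is the operator or Euclidean norm.

For a symmetric matrix $A$, let $\lambda_p^+(A)$ be its $p$th largest positive eigenvalue, or $0$ if there is none. Put $\lambda_p^-(A)=\lambda_p^+(-A)$. An *$\alpha$-approximation* of $v\ge0$ is a number in $[v,\alpha v]$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

### 3.2. Fingerprints and one-way protocols

**Definition 1.** An *$s$-bit fingerprint scheme* consists of an encoder, which maps one embedded dataset to $s$ bits, and a decoder, which receives two such strings. The encoder may use private randomness and randomness shared by all models. In an *$s$-bit one-way protocol*, the decoder receives $s$ bits about the first embedded dataset, all of the second, and the shared randomness. In both models, the answer must be correct with probability at least $2/3$ for each fixed pair of inputs.

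Lower bounds for one-way protocols also apply to fingerprint schemes.

## 4. Fingerprints for the SPEC Spectrum

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a fingerprint scheme of $O(\epsilon^{-2})$ bits, independent of $n$ and of the embedding dimensions, whose decoder returns the following.*

1. *Numbers $\hat\lambda_p^\pm$ with $|\hat\lambda_p^\pm-\lambda_p^\pm(\Lambda)|\le\epsilon$ for all $p$ simultaneously.*
2. *For each $p$ with $\lambda:=\lambda_p^+(\Lambda)\ge\epsilon$, coefficients that express a vector $v\neq0$ as a combination of leading eigenvectors of $K_1$ and $K_2$, such that*
$$\|\Pi_\tau v\|\le\frac{\epsilon}{\tau}\|v\|\qquad\text{for all }0<\tau\le\lambda.$$
*Here $\Pi_\tau$ projects onto the eigenvectors of $\Lambda$ with eigenvalues at distance at least $\tau$ from $\lambda$. The same holds for $-\Lambda$.*

All proofs are in the Appendix. By part 2, the owners of the two models can each evaluate their share of $v$ and add the results to obtain cluster scores. By taking medians, $O(\epsilon^{-2}\log N)$ bits per model give the spectra of all pairs among $N$ models.

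To describe the scheme, take $\delta=2^{-J}\in[c\epsilon/2,c\epsilon]$ for a small constant $c$. With a large integer constant $C_0$, put
$$t_j=2^{-j},\qquad m_j=C_0t_j/\delta^2\qquad(0\le j\le J).$$
The shared randomness consists of independent standard Gaussian vectors $g_1,\dots,g_{m_0}\in\mathbb R^n$. The *depth* of an index $a$ is the largest $j$ with $a\le m_j$.

**Algorithm 1 (Encoder).**

1. Round the eigenvalues of $K/n$ down to multiples of $\delta$. Store the nonzero values $\sigma_i$, and let $u_i$ be the corresponding orthonormal eigenvectors.
2. Say that $i$ has *level* $l$ if $t_l/2<\sigma_i\le t_l$.
3. For every $a$, of depth $j$ say, and every $i$ of level at most $j$, store two independent unbiased roundings of $\sigma_i\langle g_a,u_i\rangle$ to an adjacent multiple of $t_j$. Use private randomness for the rounding.

Each eigenvector thus receives a number of bits proportional to its eigenvalue, and the eigenvalues sum to at most one.

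To decode, pool the indices of the two fingerprints. Let $\Psi$ have columns $\sigma_iu_i$. Let $E$ be diagonal, with entries $1/\sigma_i$ for the first model and $-1/\sigma_i$ for the second. Put $A=\Psi E\Psi^\top$ and $G=\Psi^\top\Psi$. The columns of $\Psi E$ form two orthonormal families, so
$$\|A-\Lambda\|\le\delta,\qquad\|\Psi E\|\le\sqrt2,\qquad\|E\|\le1/\delta.\tag{1}$$
The decoder knows $E$ and must estimate $G$. Write $z_a'$ and $z_a''$ for the two pooled vectors of roundings.

**Algorithm 2 (Decoder).**

1. On the indices of level at most $j$, let $S_j$ be the symmetric part of $m_j^{-1}\sum_{a\le m_j}z_a'z_a''^\top$.
2. For $0\le l\le J$, define $\hat G_l(i,i')=S_j(i,i')$, where $j$ is the maximum of $l$ and the levels of $i$ and $i'$.
3. Put $\eta_l=\delta/(16t_l)$ and $H_l=(\hat G_l+\eta_lt_l^2I)/(1-\eta_l)$. Report failure if some $H_l$ is not PSD.
4. Return $\hat\lambda_p^\pm=\min_l\lambda_p^\pm(H_l^{1/2}EH_l^{1/2})$.

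The next proposition is what controls cancellation: the error in $H_l$ is small in the directions where $G$ is small.

**Proposition 1.** *With probability at least $0.97$, for all $0\le l\le J$,*
$$G\preceq H_l\preceq G+\frac{\delta}{4t_l}\bigl(G+t_l^2I\bigr).\tag{2}$$

## 5. Lower Bounds for Estimating SPEC-diff

Alignment procedures aim to make SPEC-diff small, and one might expect nearly aligned embeddings to be cheaper to compare. They are not.

**Theorem 2.** *For every $\alpha\in(1,3)$ there is $c_\alpha>0$ with the following property. Let $0<\theta\le c_\alpha$ and $0<\eta\le\alpha-1$. For some $n=O(\theta^{-1}\eta^{-2})$, every one-way protocol that distinguishes*
$$\text{SPEC-diff}\le\theta\qquad\text{from}\qquad\text{SPEC-diff}\ge(1+\eta)\theta,$$
*for the cosine kernel and embeddings of dimension at most $1/\theta$, uses at least $c_\alpha(\eta\theta)^{-2}$ bits.*

Theorem 1 with $\epsilon=\eta\theta/3$ matches this bound throughout the stated range.

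**Corollary 1.** *Fix $\alpha\in(1,3)$ and let $d$ be sufficiently large. One-way protocols require:*

1. *$\Omega_\alpha(d^2/\eta^2)$ bits for a $(1+\eta)$-approximation of cosine SPEC-diff in dimension $d$ (with $n$ unrestricted), whenever $0<\eta\le\alpha-1$;*
2. *$\Omega_\alpha(d^2)$ bits for an $\alpha$-approximation of Gaussian-kernel SPEC-diff in dimension $d$;*
3. *$\Omega_\alpha(d^2)$ bits for an $\alpha$-approximation of $\|A_1-A_2\|$, when the inputs are symmetric $d\times d$ matrices.*

We next consider the model in which SPEC itself runs. The pairs $(\psi_1(x_i),\psi_2(x_i))$ arrive one at a time, and we count only the bits retained between samples. Here the approximation factor can be any constant.

**Theorem 3.** *Let $\alpha\ge1$ and $d\ge C\alpha^{12}$. Suppose a one-pass algorithm returns an $\alpha$-approximation of cosine SPEC-diff with probability at least $2/3$ on every stream of at most $d$ pairs of $d$-dimensional vectors. Then it uses $\Omega(d^2/\alpha^{12})$ bits of memory.*

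Both theorems come from one testing problem.

**Definition 2.** Let $\beta\in(0,1)$. Under $P_0$, the matrices $X,Y\in\mathbb R^{m\times k}$ are independent and standard Gaussian. Under $P_1$, draw independently standard Gaussian $X,W\in\mathbb R^{m\times k}$ and $g\in\mathbb R^m$, a vector $a\sim N(0,I_k/k)$, and a uniform unit vector $b\in\mathbb R^k$. Set
$$y=\beta Xa+\sqrt{1-\beta^2}\,g,\qquad Y=W(I-bb^\top)+yb^\top.$$

When $m\beta^2/k$ is a large constant, the planted correlation produces an outlying singular value of $X^\top Y$. Nevertheless, detecting it takes a number of bits proportional to the number of entries of $X$.

**Proposition 2.** *Suppose $\gamma:=m\beta^2/k\ge1$, and put $R=C\gamma^5/(1-\beta^2)$ for a sufficiently large $C$. Let $k\ge R$, and let $M=M(X)$ be a measurable function with at most $2^s$ values, where $s\le mk/R$. Then the laws of $(M,Y)$ under $P_0$ and $P_1$ have total variation distance at most $1/10$.*

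The proof draws two copies of $X$ with the same message. Their contribution to the second moment is large only if their column spaces overlap unusually strongly. For independent copies and constant $\gamma$, this has probability $e^{-\Omega(mk)}$, which a short message cannot compensate for.

## 6. Conclusion

With shared randomness, the SPEC spectrum can be recovered to accuracy $\epsilon$ from $\Theta(\epsilon^{-2})$ bits per embedding. The same number of bits is needed just to distinguish distance $\epsilon$ from distance $2\epsilon$. Our upper bound concerns size, and the encoder must still compute the leading eigenpairs of its own kernel matrix. We do not know whether the quadratic one-way lower bound persists for approximation factors of 3 or more, and we have not optimized the dependence on $\alpha$ in Theorem 3.

## Appendix A. Proofs

We use the following standard facts.

- **(F1)** Let $(\xi_a,\xi_a')_{a\le m}$ be independent pairs of random vectors in $\mathbb R^N$ whose one-dimensional marginals have sub-Gaussian norm $O(1)$. If $u\ge0$ and $N+u\le m$, then with probability at least $1-2e^{-u}$,
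$$\Bigl\|\tfrac1m\sum_a\bigl(\xi_a\xi_a'^\top-\mathbb E\,\xi_a\xi_a'^\top\bigr)\Bigr\|=O\bigl(\sqrt{(N+u)/m}\bigr).$$
This is Bernstein's inequality on two $1/4$-nets, as in Vershynin (2018, Theorem 4.6.1).
- **(F2)** A standard Gaussian $m\times k$ matrix with $k\le m$ has norm at most $3\sqrt m$ with probability at least $1-e^{-m/2}$.
- **(F3)** (Hanson–Wright.) For a standard Gaussian vector $g$,
$$\Pr(g^\top Qg-\operatorname{tr}Q>x)\le2\exp\bigl(-c\min\{x^2/\|Q\|_F^2,\ x/\|Q\|\}\bigr).$$
- **(F4)** (Talagrand, 1996.) A random vector with relative entropy $D$ with respect to the standard Gaussian can be coupled to a standard Gaussian vector with mean squared distance at most $2D$.
- **(F5)** Let $r$ be the inner product of independent uniform unit vectors in $\mathbb R^k$. The even moments of $\sqrt k\,r$ are at most those of a standard Gaussian. Hence $\Pr(|r|>x)\le2e^{-kx^2/2}$, and $\mathbb Ee^{\zeta kr^2}\le(1-2\zeta)^{-1/2}$ for $0\le\zeta<1/2$.

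### A.1. Proof of Proposition 1

Write $w_j$, $w_{\le j}$ and $w_{>j}$ for the restrictions of a vector $w$ to the indicated levels. Define
$$\|w\|_j^2=\|\Psi w\|^2+t_j^2\|w\|^2.$$
Let $N_j$ be the number of indices of level at most $j$, and put $\omega_j=t_j(N_j+j+5)$. An index $i$ of level $l$ contributes at most $2t_l\le4\sigma_i$ to $\sum_jt_jN_j$. Since $\sum_i\sigma_i\le2$,
$$\sum_j\omega_j\le8+12=20.\tag{3}$$

Let $a\le m_j$, and let $w$ be supported on levels at most $j$. Given $g_a$, the rounding errors are independent, centered, and bounded by $t_j$. Thus $\langle w,z_a'\rangle$ and $\langle w,z_a''\rangle$ have sub-Gaussian norm $O(\|w\|_j)$. Moreover, $\mathbb E z_a'z_a''^\top$ equals $G$ on these levels.

Apply (F1) in coordinates where $\|\cdot\|_j$ is Euclidean, with $u=j+5$. This is allowed because $(N_j+u)/m_j=\omega_j\delta^2/(C_0t_j^2)\le1$. With probability at least $1-\sum_j2e^{-j-5}>0.97$, for all $j$ and all $w,w'$ supported on levels at most $j$,
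$$|w^\top(S_j-G)w'|\le\frac{C\delta\sqrt{\omega_j}}{\sqrt{C_0}\,t_j}\,\|w\|_j\|w'\|_j.\tag{4}$$

Now fix $l$ and an arbitrary $w$. By the definition of $\hat G_l$,
$$w^\top(\hat G_l-G)w=w_{\le l}^\top(S_l-G)w_{\le l}+\sum_{j>l}w_j^\top(S_j-G)(w_{\le j}+w_{\le j-1}).$$
Orthogonality within each model gives $\|w_j\|_j\le\sqrt3\,t_j\|w_j\|$ and $\|\Psi w_{>j}\|\le t_j\|w\|$. The second bound implies $\|w_{\le j}\|_l\le2\|w\|_l$ for $j\ge l$. Also, $\|\cdot\|_j\le\|\cdot\|_l$ for $j\ge l$. Therefore (4) gives
$$|w^\top(\hat G_l-G)w|\le\frac{C\delta}{\sqrt{C_0}}\Bigl(\frac{4\sqrt{\omega_l}}{t_l}\|w\|_l^2+4\sqrt3\,\|w\|_l\sum_{j>l}\sqrt{\omega_j}\,\|w_j\|\Bigr).$$
By Cauchy–Schwarz and (3), the last sum is at most $\sqrt{20}\|w\|\le\sqrt{20}\|w\|_l/t_l$. For large $C_0$ we obtain
$$\pm(\hat G_l-G)\preceq\eta_l(G+t_l^2I).$$
Since $2\eta_l/(1-\eta_l)\le4\eta_l$, this yields (2). ∎

### A.2. Proof of Theorem 1

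**Size.** The integers $\sigma_i/\delta$ take $O(1/\delta)$ bits in unary. For an index $i$ of level $l$, a rounding at depth $j\ge l$ is $t_j$ times an integer of expected magnitude at most $2^{j-l}+1$. A standard prefix code stores this integer in $O(1+j-l)$ expected bits. The expected cost of $i$ is therefore
$$O\Bigl(\sum_{j\ge l}m_j(1+j-l)\Bigr)=O(m_l)=O(\sigma_i/\delta^2).$$
These costs sum to $O(\delta^{-2})$. The encoder aborts if it exceeds 20 times this bound. With probability at least $0.87$, neither encoder aborts and (2) holds. Assume this event. By symmetry, it suffices to treat positive eigenvalues.

**Eigenvalues.** For PSD $H$, put $\mu_p(H)=\lambda_p^+(H^{1/2}EH^{1/2})$. This equals $\lambda_p^+(FEF^\top)$ for every $F$ with $F^\top F=H$. The function $\mu_p$ is homogeneous. It is also monotone: increasing $H$ amounts to appending rows to $F$, and Cauchy interlacing applies. Write $\mu=\mu_p(G)=\lambda_p^+(A)$.

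Let $t=t_l$ and $h=\delta t/4$. Appending the rows $\sqrt h\,I$ to $\Psi$ gives a factor of $G+hI$. By (1) and the inequality $2\sqrt{2h}\,xy\le2\delta x^2+ty^2/4$,
$$\begin{pmatrix}A&\sqrt h\,\Psi E\\ \sqrt h\,E\Psi^\top&hE\end{pmatrix}\preceq\begin{pmatrix}A+2\delta I&0\\0&\frac t2I\end{pmatrix}.$$
Since (2) gives $G\preceq H_l\preceq(1+\frac{\delta}{4t})(G+hI)$, we conclude that
$$\mu\le\mu_p(H_l)\le\Bigl(1+\frac{\delta}{4t_l}\Bigr)\max\{\mu+2\delta,\ t_l/2\}.\tag{5}$$
As $0\le\mu\le1$, some $l$ satisfies $t_l\le\mu+2\delta<2t_l$. Hence $\mu\le\hat\lambda_p^+\le\mu+\frac52\delta$. Part 1 follows from (1) and Weyl's inequality.

**Eigenvectors.** The decoder chooses $t=t_l$ with $t\le\hat\lambda_p^+<2t$. Put $\nu=\mu_p(H_l)\ge t$. Since $t/2\le\mu+2\delta\le4t$, (5) gives $|\nu-\lambda|\le4\delta$. We also have $\lambda\le3t$.

The decoder returns $w\ne0$ with $EH_lw=\nu w$, which defines $v=\Psi w$. With $\Delta=H_l-G$,
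$$\nu w=E\Psi^\top v+E\Delta w.\tag{6}$$
By (2), every $w'$ satisfies $|w'^\top\Delta w|\le\frac{\delta}{4t}\|w'\|_l\|w\|_l$. Taking $w'=Ee$ for unit vectors $e$ gives
$$\|E\Delta w\|\le\frac{\delta}{4t}\sqrt{2+t^2/\delta^2}\,\|w\|_l\le\tfrac12\bigl(\|v\|+t\|w\|\bigr).$$
Then (6) implies $t\|w\|\le4\|v\|$. In particular, $v\ne0$ and $\|w\|_l\le5\|v\|$.

Multiplying (6) by $\Psi$ gives $(A-\nu I)v=-\Psi E\Delta w$. Hence, for every $x\in\mathbb R^n$,
$$|x^\top(A-\nu I)v|\le\frac{5\delta}{4t}\bigl(\|Ax\|+\sqrt2\,t\|x\|\bigr)\|v\|.$$
Replacing $A,\nu$ by $\Lambda,\lambda$, we obtain
$$|x^\top(\Lambda-\lambda I)v|\le C\delta\bigl(\|x\|+\|(\Lambda-\lambda I)x\|/t\bigr)\|v\|.$$
Take $x$ in the range of $\Pi_\tau$ with $(\Lambda-\lambda I)x=\Pi_\tau v$. Since $\tau\le3t$, this gives $\|\Pi_\tau v\|\le4C\delta\|v\|/\tau$, which proves part 2. ∎

### A.3. Proof of Proposition 2

Note that $m\ge\gamma k$. Set $\zeta=10^{-3}$, $r_0=\sqrt\zeta/(82\gamma^2)$ and $T=e^{kr_0^2/4}$.

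**Step 1: the likelihood ratio.** Given $X$, the vector $y$ has law $N(0,I+B_X)$, where
$$B_X=\beta^2\bigl(XX^\top/k-I\bigr).$$
Let $f_X$ be its density with respect to $N(0,I_m)$. Let $\mathcal G=\{X:\|X\|\le3\sqrt m\}$. For $X\in\mathcal G$,
$$\|B_X\|\le9\gamma,\qquad\|B_X\|_F^2\le81\gamma^2k+\beta^4m\le82\gamma^2k.\tag{7}$$

For a message $\mu$ of probability $p_\mu>0$, define
$$\bar f_\mu=\mathbb E[f_X\mid M=\mu],\qquad h_\mu=\mathbb E[f_X\mathbf 1_{\mathcal G}\mid M=\mu]\cdot\mathbf 1\{\bar f_\mu\le T\}.$$
The likelihood ratio of $(M,Y)$ is $L=\mathbb E_b\bar f_M(Yb)$. We use its truncation $\tilde L=\mathbb E_bh_M(Yb)\le L$.

**Step 2: the truncation loses little mass.** Given $M=\mu$, the matrix $X$ has relative entropy $\log(1/p_\mu)$ with respect to the Gaussian law. By (F4), couple it to a standard Gaussian matrix $\tilde X$ so that $\mathbb E\|X-\tilde X\|_F^2\le2\log(1/p_\mu)$.

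Take $a$ independent of this coupling. Then $z=\tilde Xa/\|a\|$ is standard Gaussian. Since $\mathbb E(\|a\|-1)^2\le2/k$,
$$\mathbb E\|Xa-z\|^2\le\frac{4\log(1/p_\mu)+4m}{k}.$$
The vector $\beta z+\sqrt{1-\beta^2}\,g$ is also standard Gaussian. By joint convexity, the relative entropy of $y$ given $M=\mu$ with respect to $N(0,I_m)$ is at most $\beta^2\mathbb E\|Xa-z\|^2/(2-2\beta^2)$. Averaging over $\mu$ gives
$$\mathbb E_1\log\bar f_M(y)\le\frac{2\gamma(1+s/m)}{1-\beta^2}.$$
The negative part of $\log\bar f_M(y)$ has mean at most $1/e$ under $P_1$. Markov's inequality now gives
$$P_1(\bar f_M(y)>T)=O\Bigl(\frac{\gamma^5(1+s/m)}{(1-\beta^2)k}\Bigr)\le\zeta,$$
because $1+s/m\le2k/R$. Together with (F2), this yields
$$\mathbb E_0\tilde L=P_1\bigl(X\in\mathcal G,\ \bar f_M(y)\le T\bigr)\ge1-2\zeta.\tag{8}$$

**Step 3: large overlaps.** Let $b'$ be an independent copy of $b$, and put $r=\langle b,b'\rangle$. Then
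$$\mathbb E_0\tilde L^2=\mathbb E_{b,b'}\,\mathbb E_0[h_M(Yb)h_M(Yb')].$$
The inner expectation is at most $T$. By (F5), the pairs with $|r|>r_0$ contribute at most $2e^{-kr_0^2/4}\le\zeta$.

**Step 4: small overlaps.** Let $\pi$ be the law of two copies $X,X'$ that are conditionally independent given their common message. The inner expectation above is at most
$$\mathbb E_\pi\Bigl[\mathbf 1\{X,X'\in\mathcal G\}\ \mathbb E_Y\bigl[f_X(Yb)f_{X'}(Yb')\bigr]\Bigr],$$
where $Y$ is standard Gaussian.

Fix $X,X'\in\mathcal G$ and $|r|\le r_0$, and write $B=B_X$ and $B'=B_{X'}$. We claim that
$$\mathbb E_Y\bigl[f_X(Yb)f_{X'}(Yb')\bigr]=\det(I-r^2BB')^{-1/2}.\tag{9}$$
The densities are even, so we may assume $r\ge0$. Represent $Yb$ and $Yb'$ as a common vector $\sqrt r\,z$ plus independent Gaussian noises, with $z$ standard Gaussian. Averaging over the noises turns $f_X$ and $f_{X'}$ into the relative densities of $N(0,I+rB)$ and $N(0,I+rB')$ at $z$. Their product is integrable because $r\|B\|,r\|B'\|<1$. Gaussian integration and the identity
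$$(I+rB)\bigl[(I+rB)^{-1}+(I+rB')^{-1}-I\bigr](I+rB')=I-r^2BB'$$
give (9).

For $\|N\|\le1/2$, the power series of the logarithm gives $-\log\det(I-N)\le\operatorname{tr}N+\|N\|_F^2$. By (7),
$$\|r^2BB'\|_F^2\le81\cdot82\,\gamma^4r^4k\le\zeta kr^2.$$
Thus (9) is at most
$$\exp\bigl(\tfrac12r^2\operatorname{tr}(BB')+\tfrac12\zeta kr^2\bigr).\tag{10}$$
By (7), this is always at most $e^k$. It is at most $e^{\zeta kr^2}$ outside the set
$$\mathcal B=\{(X,X')\in\mathcal G^2:\operatorname{tr}(BB')>\zeta k\}.$$

**Step 5: a short message cannot make $\mathcal B$ likely.** First let $X'$ be independent of $X\in\mathcal G$, with columns $x_j'$. Then
$$\operatorname{tr}(BB')=\frac{\beta^2}{k}\sum_{j=1}^k\bigl(x_j'^\top Bx_j'-\operatorname{tr}B\bigr).$$
The matrix of this quadratic form has squared Frobenius norm at most $82\beta^4\gamma^2$ and operator norm at most $9\beta^2\gamma/k$. By (F3), the product measure $q$ of $\mathcal B$ satisfies
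$$q\le2\exp\bigl(-c\min\{m^2/\gamma^4,\ mk/\gamma^2\}\bigr)\le2\exp(-cmk/\gamma^3).$$

Conditioning both copies on the message $\mu$ multiplies probabilities by at most $p_\mu^{-2}$. Therefore
$$\pi(\mathcal B)\le\sum_\mu\min\{p_\mu,\ q/p_\mu\}\le2^s\sqrt q.$$
Both $s$ and $k$ are at most $mk/R$, so $e^k\pi(\mathcal B)\le\zeta$.

Combining Steps 3–5 with (F5) gives
$$\mathbb E_0\tilde L^2\le(1-2\zeta)^{-1/2}+2\zeta\le1+4\zeta.$$
By (8), the total variation distance is
$$\mathbb E_0(1-L)_+\le\bigl(\mathbb E_0(1-\tilde L)^2\bigr)^{1/2}\le\sqrt{8\zeta}<1/10.\qquad∎$$

### A.4. Proof of Theorem 2

We build the first embedding from $X$ and the second from $Y$. For some $\theta_0\ge\theta$, SPEC-diff will be at most $\theta_0$ under $P_0$ and at least $(1+\eta)\theta_0$ under $P_1$, each with probability at least $0.95$.

This suffices. Replacing every unit vector $\psi$ by $(\sqrt\kappa\,\psi,\sqrt{1-\kappa})$, with $\kappa=\theta/\theta_0$, multiplies $\Lambda$ by $\kappa$ and adds one dimension. A protocol then distinguishes $P_0$ from $P_1$ with advantage greater than $1/4$. After fixing its randomness, Proposition 2 gives $s>mk/R$.

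In both cases below, $k=\Theta_\alpha(1/\theta)$, so $k$ exceeds any required constant. We work on the event that $\|a\|^2\in[1/2,2]$ and $\langle\bar a,b\rangle\le1/2$, where $\bar a=a/\|a\|$. Its probability tends to one as $k$ grows.

Given $a$ and $b$, the rows of $[X\ Y]$ are independent centered Gaussian vectors. Their covariance $\Sigma$ is $I$ under $P_0$. Under $P_1$ it is
$$\Sigma=\begin{pmatrix}I&\beta ab^\top\\ \beta ba^\top&I+\beta^2(\|a\|^2-1)bb^\top\end{pmatrix}.$$
By (F1), for $m\ge3k$ and with probability at least $1-2e^{-k}$,
$$\bigl\|\tfrac1m[X\ Y]^\top[X\ Y]-\Sigma\bigr\|\le C\sqrt{k/m}.\tag{11}$$

**Case 1: $\eta\le\eta_0$, for a small absolute constant $\eta_0$.** With a large constant $\gamma_0$, set
$$\beta=200\eta,\qquad k=\lfloor1/(2\theta)\rfloor,\qquad m=k\lceil\gamma_0/\beta^2\rceil,\qquad n=2m.$$
Both embeddings map the first $m$ samples to the basis vectors of $\mathbb R^k$, each used $m/k$ times. They map the other $m$ samples to the normalized rows of $X$ and of $Y$, respectively. Let $F_1,F_2$ be the embedding matrices multiplied by $\sqrt{k/n}$. Then $k\Lambda=F_1F_1^\top-F_2F_2^\top$.

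Under $P_1$, write $Y=Y^0\Sigma_{22}^{1/2}$, so that $Y^0$ has standard Gaussian rows. Since $\|\Sigma_{22}^{1/2}-I\|\le\beta^2$, the row-normalized versions of $Y$ and $Y^0$ differ by left and right factors of the form $I+O(\beta^2)$. Under $P_0$, put $Y^0=Y$.

Let $\hat x,\hat y$ be corresponding rows of $X,Y^0$, rescaled to length $\sqrt k$. Each is uniform on a sphere, hence isotropic and sub-Gaussian. By symmetry, $\mathbb E\hat x\hat y^\top=\varrho\,\bar ab^\top$ for some $\varrho$, which is zero under $P_0$.

Under $P_1$, we have $\varrho=\mathbb E\varphi(\xi)\varphi(\xi')$. Here $\xi,\xi'$ are standard Gaussians with correlation $\beta'\in[\beta/2,2\beta]$, and
$$\varphi(u)=\mathbb E\Bigl[\sqrt k\,u\big/\sqrt{u^2+\chi^2_{k-1}}\Bigr].$$
The function $\varphi$ is odd and $\mathbb E\varphi(\xi)^2\le1$. Its first Hermite coefficient is $\mathbb E\chi_k/\sqrt k\ge\sqrt{2/\pi}$. The Hermite expansion of $\varrho$ has nonnegative terms, so $2\beta'/\pi\le\varrho\le\beta'$. Thus $\beta/4\le\varrho\le2\beta$.

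Put $\delta=\beta/\sqrt{\gamma_0}+\beta^2$. By (F1), with probability at least $1-2e^{-k}$,
$$F_i^\top F_i=I+O(\delta),\qquad F_1^\top F_2=\tfrac12(I+\varrho\,\bar ab^\top)+O(\delta)$$
in operator norm. Each $F_i$ is therefore within $O(\delta)$ of a matrix $Q_i$ with orthonormal columns. The principal-angle identity
$$\|Q_1Q_1^\top-Q_2Q_2^\top\|^2=1-\sigma_{\min}(Q_1^\top Q_2)^2$$
gives
$$k^2\|\Lambda\|^2=1-\tfrac14\sigma_{\min}(I+\varrho\,\bar ab^\top)^2+O(\delta).$$
Testing on the direction $\bar a-b$ shows that $\sigma_{\min}(I+\varrho\,\bar ab^\top)^2\le1-\varrho/2+\varrho^2$. Hence
$$k^2\|\Lambda\|^2\le\tfrac34+C\delta\ \text{ under }P_0,\qquad k^2\|\Lambda\|^2\ge\tfrac34+\tfrac{\beta}{32}-C\delta\ \text{ under }P_1.$$

Choose $\gamma_0$ and $\eta_0$ so that $\beta\le1/2$ and $C\delta\le\beta/256$. The two bounds on $\|\Lambda\|$ then have ratio at least $1+\beta/200=1+\eta$, and $\theta_0=\sqrt{3/4+C\delta}/k\ge\theta$. Since $R=O(1)$, we obtain $s=\Omega(mk)=\Omega((\eta\theta)^{-2})$.

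**Case 2: $\eta_0<\eta\le\alpha-1$.** Choose $\delta\in(0,1/4)$ with $\frac32-3\delta\ge\alpha(\frac12+\delta)$. Set
$$\beta=1-\delta,\qquad k=\lfloor1/(8\ell\theta)\rfloor,\qquad m=\ell k.$$
Here $\ell\ge3$ is an integer, depending only on $\alpha$, for which the error in (11) is at most $\delta$. Define
$$A_1=\tfrac1mXX^\top-\tfrac12I,\qquad A_2=-\tfrac1mYY^\top,\qquad K_i=\begin{pmatrix}I&A_i/2\\A_i/2&I\end{pmatrix}.$$
By (11) and the concentration of $\|a\|$ at one, $\|A_i\|\le2$ with probability tending to one. Then $K_i$ is the Gram matrix of $n=2m$ unit vectors in $\mathbb R^{2m}$. A party whose matrix fails this condition uses an arbitrary embedding.

We have $\|\Lambda\|=\|A_1-A_2\|/(4m)$ and
$$A_1-A_2=\tfrac1m[X\ Y][X\ Y]^\top-\tfrac12I.$$
Under $P_0$, (11) gives $\|A_1-A_2\|\le\frac12+\delta$. Under $P_1$, testing on $(\bar a,b)/\sqrt2$ gives
$$\|\Sigma\|\ge1+\beta\|a\|+\tfrac12\beta^2(\|a\|^2-1),$$
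which is at least $2-2\delta$ with probability tending to one. Hence $\|A_1-A_2\|\ge\frac32-3\delta$.

The ratio of the two bounds is at least $\alpha$, and $\theta_0=(\frac12+\delta)/(4m)\ge\theta$. The final dimension is $2m+1\le1/\theta$. Since $R=O_\alpha(1)$, we obtain $s=\Omega_\alpha(\theta^{-2})$. This is the claimed bound because $\eta>\eta_0$. ∎

### A.5. Proof of Corollary 1

For part 1, apply Theorem 2 with $\theta=1/d$ and slightly larger values of $\eta$ and $\alpha$.

For the other parts, use the instance of Case 2 with $\theta=1/d$ and a ratio in $(\alpha,3)$. The matrices $A_1,A_2$, padded with zeros, prove part 3.

For part 2, let $\sigma$ be the bandwidth, and multiply the unit vectors by $\sigma\sqrt t$, where $0<t\le1$. The Gaussian kernel matrices are
$$e^{-t}\sum_{j\ge0}\frac{t^j}{j!}K_i^{\circ j},$$
where the powers are entrywise. Since $0\preceq K_i\preceq2I$ and $K_i$ has unit diagonal, the Schur product theorem gives $0\preceq K_i^{\circ j}\preceq2I$ for $j\ge1$. The norm of the difference of the Gaussian kernel matrices, divided by $te^{-t}$, is therefore within $2t$ of $\|K_1-K_2\|=\|A_1-A_2\|/2$. For a small constant $t$, the ratio of the bounds under $P_1$ and $P_0$ still exceeds $\alpha$. ∎

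### A.6. Proof of Theorem 3

Take $m=d$, $\beta=1/2$ and $k=\lfloor d/(C_1\alpha^2)\rfloor$, for a large constant $C_1$. Then $\gamma=\Theta(\alpha^2)$ and $R=\Theta(\alpha^{10})$, and the assumption on $d$ gives $k\ge R$.

The stream has $n=2k$ samples. The first $k$ are the pairs $(X_j,X_j)$ and the last $k$ are the pairs $(Y_j,-Y_j)$, where $X_j$ and $Y_j$ denote columns. The two cosine kernels agree within each half and are opposite across the halves. Thus
$$\text{SPEC-diff}=\frac{\|N\|}{k},\qquad N_{ij}=\frac{\langle X_i,Y_j\rangle}{\|X_i\|\|Y_j\|}.$$

For large $C_1$, the error in (11) is at most $1/8$. On that event, all squared column norms lie in $[d/2,2d]$, so $\|N\|$ is within a factor 2 of $\|X^\top Y\|/d$. Consequently, each with probability at least $0.95$,
$$\|N\|\le2C\sqrt{k/d}\ \text{ under }P_0,\qquad\|N\|\ge\tfrac12\bigl(\beta\|a\|-\tfrac18\bigr)\ge\tfrac1{10}\ \text{ under }P_1.$$
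The ratio exceeds $\alpha$ for large $C_1$, so the algorithm distinguishes $P_0$ from $P_1$ with advantage greater than $1/4$.

Fix its randomness. Its memory after the first $k$ samples is then a message $M(X)$, and its output depends only on $(M,Y)$. By Proposition 2, the memory exceeds $dk/R=\Omega(d^2/\alpha^{12})$ bits. ∎
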